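\documentclass{article}

\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\HNR}{\textsc{Hit-and-Run}}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof that Hit-and-Run Mixes Fast in Non-Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Abbasi-Yadkori, Bartlett, Gabillon and Malek showed that \HNR\ mixes in $O(n^6\log(M/\epsilon))$ steps on the image of an $n$-dimensional ball under a measure-preserving bilipschitz map, provided that the boundary has low curvature. We give a short calculus proof of this theorem. We average a function over balls that shrink near the boundary, and apply a weighted Poincar\'e inequality to the average. The proof gives $n^2$ in place of $n^6$ and needs no curvature condition.
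\end{abstract}

\section{Introduction}
\label{sec:introduction}

\HNR~\citep{Smith} is a standard way to explore a high-dimensional region. It has no step size to tune, and it moves along segments that stay inside the region, so its trajectory is also a collision-free path. For this reason \citet{ABGM} proposed it for motion planning, where the free space is seldom convex.

The walk on a bounded set $\Sigma\subset\Real^n$ is defined as follows. A \emph{chord} is a connected component of the intersection of $\Sigma$ with a line. From a point $u$, the walk draws a uniform direction and jumps to a uniform point of the chord through $u$ in that direction. The \emph{sampling problem} asks how many steps bring the law of the walk close to the uniform distribution on $\Sigma$.

For convex sets, polynomial bounds are due to \citet{Lovasz} and \citet{LV}. For non-convex sets, other walks were analyzed by \citet{CDV} and by \citet{VW}. The result for \HNR\ is Theorem~5 of \citet{ABGM}, and we know of no proof of it other than theirs. That proof compares cross-ratio distances in $\Sigma$ and in a ball, uses curvature to show that nearby points see nearly the same region, and bounds the overlap of their transition laws. It then invokes an isoperimetric inequality for convex bodies and the conductance bound on mixing times.

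This paper gives a proof that needs none of these steps. Its main observation concerns the map that moves every point in one fixed direction, by a fixed fraction (at most one half) of its distance to the boundary. This map keeps each point on its own chord, and it shrinks volumes by at most a factor of two in every dimension. The Dirichlet form of \HNR\ therefore controls such moves, however long the chords are and however rough the boundary is. Averaging over the moves smooths a function, and a Poincar\'e inequality carried over from the ball applies to the result. Beyond calculus for Lipschitz functions and basic Hilbert space facts, we use only invariance of domain and the first eigenvalue of the sphere.

Several of the ideas have earlier sources. The scheme of splitting a function into a smoothed part and a remainder, and bounding the gradient of the smoothed part by the Cram\'er--Rao inequality, appears in \citet[Theorem~2]{AP}. They apply it to Metropolis chains and to chains that locally dominate a ball walk. Mollifiers that shrink at the boundary, and the accompanying change of variables, are known tools in analysis; see \citet{SD}. \citet{RU1,RU2} treat \HNR\ as an average of projections and compare it with other chains that move along lines. Poincar\'e inequalities weighted by the distance to the boundary, and their derivation from Hardy's inequality, go back at least to \citet{BS}; see also \citet{HS}. Our contribution is the comparison in Lemma~\ref{lem:moves} and the assembly of these tools with explicit constants. We prove each of them in the form we need.

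The closest work is that of \citet{KV}, who derive the spectral gap of \HNR\ on convex bodies from the same kind of weighted Poincar\'e inequality. Their reduction solves the equation $\dv V=f$ in the Sobolev space $H^1_0$ and bounds the solution by theorems of Costabel and Zsupp\'an on the Babu\v{s}ka--Aziz constant. Ours is weaker by a factor of $n$, but it replaces this theory with one explicit average.

\subsection{Notation}

We write $\abs{\cdot}$ for the Euclidean norm, $d(x,K)$ for the distance from a point to a set, and $d_{tv}$ for total variation distance. The uniform distribution on $\Sigma$ is $\sigma$. For a function $f$, the norm $\norm{f}$ is the $L^2$ norm under the uniform distribution on its domain, and $\sd(f)=\min_{c\in\Real}\norm{f-c}$ is its standard deviation. The symbols $\E$, $\Var$ and $\Cov$ refer to auxiliary random vectors. The unit ball of $\Real^n$ is $B$, and
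\[
\delta(u)=d(u,\Real^n\setminus\Sigma)\,,\qquad w(x)=1-\abs{x}^2\;.
\]
The function $\delta$ is $1$-Lipschitz. For integers $m\ge1$, the vector field $w^mx$ vanishes on $\partial B$ and satisfies
\begin{equation}
\label{eq:div}
\dv(w^m x)=(n+2m)\,w^m-2m\,w^{m-1}\;.
\end{equation}
We take $n\ge2$, since on an interval one step of the walk gives an exact sample.

\section{Sampling from Bilipschitz Images}
\label{sec:sampling}

We need only one of the hypotheses of \citet{ABGM}.

\begin{ass}[Measure-Preserving Bilipschitz Map]
\label{ass:map}
We have $\Sigma=g(\Omega)$, where $\Omega\subset\Real^n$ is an open or closed ball, $g$ preserves volume, and
\[
\abs{x-y}/L_\Omega\le\abs{g(x)-g(y)}\le L_\Sigma\abs{x-y}\qquad\text{for all }x,y\in\Omega\;.
\]
\end{ass}

Put $L=L_\Sigma L_\Omega\ge1$. The map $g$ extends to the closure of $\Omega$ with the same constants. By invariance of domain, the image of the interior of $\Omega$ is open, so its boundary lies in $g(\partial\Omega)$. Hence
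\begin{equation}
\label{eq:depth}
d(x,\partial\Omega)\le L_\Omega\,\delta(g(x))\qquad\text{for all }x\in\Omega\;.
\end{equation}
In particular, $\delta>0$ almost everywhere on $\Sigma$.

\begin{thm}
\label{thm:main}
Suppose that Assumption~\ref{ass:map} holds. Let $\sigma_t$ be the law of \HNR\ on $\Sigma$ after $t$ steps, and let $M=\sup_A\sigma_0(A)/\sigma(A)$. For every $\epsilon>0$, we have $d_{tv}(\sigma_t,\sigma)\le\epsilon$ whenever
\[
t\ge3200\,L_\Sigma^2L_\Omega^2\,n^2\log\frac M\epsilon\;.
\]
\end{thm}

This contains Theorem~5 of \citet{ABGM}, which reaches the same conclusion after $C'n^6\log(M/\epsilon)$ steps, with $C'$ polynomial in $L_\Sigma$, $L_\Omega$ and a curvature parameter $\kappa$. That theorem also assumes that $\kappa$ is finite, that $\Sigma$ has volume one, and that $\Sigma$ contains a unit ball. It too takes $\Omega$ to be a ball. Appendix~\ref{app:convex}, which the main proof does not use, extends our argument to other convex sets $\Omega$.

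\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:gap} reduces Theorem~\ref{thm:main} to a spectral gap. The gap comes from a weighted Poincar\'e inequality (Section~\ref{sec:poincare}) and two smoothing inequalities (Section~\ref{sec:smoothing}), which we combine in Section~\ref{sec:together}. Translating $\Omega$, and dilating $\Omega$ and $\Sigma$ by a common factor, changes neither the hypothesis nor the conclusion. We may therefore assume that $\Omega=B$.

\subsection{Mixing from a Spectral Gap}
\label{sec:gap}

For a unit vector $\theta$, let $\Pi_\theta f(u)$ be the mean of $f$ on the chord through $u$ parallel to $\theta$. This chord has positive length for almost every $u$. By Fubini's theorem, $\Pi_\theta$ is the orthogonal projection of $L^2(\sigma)$ onto the functions that are constant on such chords. The transition operator of \HNR\ is $P=\E\,\Pi_\theta$ with $\theta$ uniform. Thus $P$ is self-adjoint and positive semidefinite, it fixes constants, and its Dirichlet form is
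\[
\cE(f)=\langle f,f-Pf\rangle=\E\,\norm{f-\Pi_\theta f}^2\;.
\]
Suppose that for some $K\ge1$,
\begin{equation}
\label{eq:gap}
\sd(f)^2\le K\,\cE(f)\qquad\text{for all }f\in L^2(\sigma)\;.
\end{equation}
Then $P$ has norm at most $1-1/K$ on functions of mean zero. The density $p=d\sigma_0/d\sigma$ is at most $M$, so $\norm{p-1}^2\le M$. Since $\sigma_t$ has density $P^tp$,
\begin{equation}
\label{eq:tv}
d_{tv}(\sigma_t,\sigma)\le\norm{P^t(p-1)}\le\sqrt M\,e^{-t/K}\;.
\end{equation}

\subsection{Weighted Poincar\'e Inequality}
\label{sec:poincare}

We use the Poincar\'e inequality of the unit sphere $S^N\subset\Real^{N+1}$: every Lipschitz function $F$ on $S^N$ satisfies $\sd(F)^2\le\norm{\nabla F}^2/N$. This says that the first nonzero eigenvalue of the spherical Laplacian is $N$; see, for example, \citet{BGL}.

\begin{lem}
\label{lem:poincare}
Every Lipschitz function $h$ on $\Sigma$ satisfies $\sd(h)\le4L\sqrt n\,\norm{\delta\nabla h}$.
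\end{lem}

\begin{proof}
Define $\phi=h\circ g-c$ on $B$, with the constant $c$ chosen so that $\int_B\phi\,w^2=0$. The first $n$ coordinates of a uniform point of $S^{n+5}$ have density proportional to $w^2$ on $B$. The inequality on the sphere, applied to $\phi$ as a function of these coordinates, gives
\[
\norm{w\phi}\le\frac{\norm{w\nabla\phi}}{\sqrt{n+5}}\;.
\]
Next, $\int_B\dv(\phi^2wx)=0$. By \eqref{eq:div} with $m=1$, this reads
\[
\int_B\phi^2=\frac{n+2}2\int_Bw\phi^2+\int_B\phi\,w\,x\cdot\nabla\phi\;.
\]
Applying Cauchy--Schwarz to both terms and cancelling $\norm\phi$, we get
\[
\norm\phi\le\frac{n+2}2\norm{w\phi}+\norm{w\nabla\phi}\le2\sqrt n\,\norm{w\nabla\phi}\;.
\]
Finally, $\abs{\nabla\phi(x)}\le L_\Sigma\abs{\nabla h(g(x))}$ almost everywhere, and $w(x)\le2(1-\abs x)\le2L_\Omega\,\delta(g(x))$ by \eqref{eq:depth}. As $g$ preserves volume, $\sd(h)\le\norm\phi$ and $\norm{w\nabla\phi}\le2L\norm{\delta\nabla h}$.
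\end{proof}

\subsection{Smoothing Inequalities}
\label{sec:smoothing}

Let $Z$ be a random point of $B$ with density proportional to $w^n$. Fix a bounded Lipschitz function $f$ on $\Real^n$; its norms are taken over $\Sigma$. For $u\in\Sigma$ and $z\in B$, define
\[
T_z(u)=u+\tfrac12\delta(u)z\,,\qquad
h(u)=\E\,f(T_Z(u))\,,\qquad
q(u)=\Big(\E\,\big[f(T_Z(u))-f(u)\big]^2\Big)^{1/2}\;.
\]
Each $T_z$ is $\frac32$-Lipschitz, so $h$ is Lipschitz. Also $\abs{f-h}\le q$ by Jensen's inequality. We show that the walk controls $q$, and then that $q$ controls the gradient of $h$.

\begin{lem}[Moves Along Chords]
\label{lem:moves}
We have $\norm q^2\le6\,\cE(f)$.
\end{lem}

\begin{proof}
Fix a nonzero $z\in B$, and put $\theta=z/\abs z$ and $\psi=f-\Pi_\theta f$. The segment from $u$ to $T_z(u)$ lies in $\Sigma$ and is parallel to $\theta$, so $\Pi_\theta f$ takes the same value at both ends. Hence
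\[
f\circ T_z-f=\psi\circ T_z-\psi\;.
\]
On each line parallel to $\theta$, the map $T_z$ is the identity plus a $\frac12$-Lipschitz function, so it is increasing with slope at least $\frac12$. Changing variables on each line gives $\norm{\psi\circ T_z}^2\le2\norm\psi^2$. Therefore
\[
\norm{f\circ T_z-f}^2\le(1+\sqrt2)^2\norm\psi^2\le6\,\norm{f-\Pi_\theta f}^2\;.
\]
Now set $z=Z$ and take expectations, noting that $Z/\abs Z$ is uniform.
\end{proof}

\begin{lem}[Gradient of the Average]
\label{lem:gradient}
We have $\delta^2\abs{\nabla h}^2\le30\,n\,q^2$ almost everywhere on $\Sigma$.
\end{lem}

\begin{proof}
For $u\in\Real^n$ and $s>0$, let
\[
H(u,s)=\E\,f(u+sZ)=\frac{\int f(v)\,k\,dv}{\int k\,dv}\,,\qquad\text{where }k=\big(s^2-\abs{v-u}^2\big)_+^n\;.
\]
The kernel $k$ is continuously differentiable because $n\ge2$. At $v=u+sz$ with $\abs z<1$, the gradient of $\log k$ in $(u,s)$ is $(2n/s)\,(z,1)/w(z)$. So the quotient rule gives
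\begin{equation}
\label{eq:cov}
s\,\nabla H(u,s)=2n\Cov\big(f(u+sZ),Y\big)\,,\qquad\text{where }Y=\frac{(Z,1)}{w(Z)}\in\Real^{n+1}\;.
\end{equation}
Integrating \eqref{eq:div} yields $\int_Bw^{m-1}=(1+\frac n{2m})\int_Bw^m$. Taking $m=n$ and $m=n-1$, we find
\[
\E\,w(Z)^{-1}=\frac32\,,\qquad\E\,w(Z)^{-2}=\frac94+\frac3{4(n-1)}\;.
\]
Thus the last coordinate of $Y$ has variance $\frac3{4(n-1)}$. Each other coordinate has variance $\frac1n\E\,[w(Z)^{-2}-w(Z)^{-1}]$, which is the same number. The coordinates are uncorrelated, by the symmetries $Z_i\mapsto-Z_i$. Applying Cauchy--Schwarz to \eqref{eq:cov} in the direction of $\nabla H$, we obtain
\[
s^2\abs{\nabla H(u,s)}^2\le\frac{3n^2}{n-1}\Var f(u+sZ)\le6n\Var f(u+sZ)\;.
\]
At $s=\delta(u)/2$, the last variance is at most $q(u)^2$. Since $h$ is the composition of $H$ with the $\sqrt{5/4}$-Lipschitz map $u\mapsto(u,\delta(u)/2)$, we conclude that $\delta^2\abs{\nabla h}^2\le5s^2\abs{\nabla H}^2\le30\,n\,q^2$.
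\end{proof}

\subsection{Putting the Pieces Together}
\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$, $h$ and $q$ be as in Section~\ref{sec:smoothing}. By Lemmas~\ref{lem:poincare} and~\ref{lem:gradient},
\[
\sd(f)\le\norm{f-h}+\sd(h)\le\big(1+4\sqrt{30}\,nL\big)\norm q\le23\,nL\,\norm q\;.
\]
Lemma~\ref{lem:moves} then gives $\sd(f)^2\le K\,\cE(f)$ with $K=3200\,n^2L^2$. Both sides are continuous on $L^2(\sigma)$, where bounded Lipschitz functions are dense, so \eqref{eq:gap} holds. If $t\ge K\log(M/\epsilon)$, then \eqref{eq:tv} gives $d_{tv}(\sigma_t,\sigma)\le\epsilon/\sqrt M\le\epsilon$.
\end{proof}

\section{Conclusions and Future Work}

Fast mixing of \HNR\ on a measure-preserving bilipschitz image of a ball does not depend on the smoothness of the boundary. Moreover, Lemmas~\ref{lem:moves} and~\ref{lem:gradient} hold on every bounded open set, so a version of Lemma~\ref{lem:poincare} is all that is needed to treat another class of spaces.

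We do not claim that the exponent two is optimal. We expect that Lemma~\ref{lem:poincare}, combined with the reduction of \citet{KV}, gives a bound linear in $n$. It would be interesting to reach such a bound by an explicit average.

\appendix

\section{Other Convex Sets}
\label{app:convex}

Here the sphere is replaced by the weighted Payne--Weinberger inequality \citep{FNT}: if $\mu$ is a probability measure with a positive log-concave density on a convex domain of diameter $D$, then $\Var_\mu\phi\le(D/\pi)^2\int\abs{\nabla\phi}^2d\mu$ for every Lipschitz function $\phi$.

\begin{prop}
In Assumption~\ref{ass:map}, let $\Omega$ be any open or closed convex set of diameter $D$ that contains a ball of radius $r$. Then $d_{tv}(\sigma_t,\sigma)\le\epsilon$ whenever $t\ge900\,L^2(D/r)^2\,n^3\log(M/\epsilon)$.
\end{prop}

\begin{proof}
Only Lemma~\ref{lem:poincare} changes. Center the ball of radius $r$ at the origin, and let $\omega(x)=1-\inf\{\lambda>0:x\in\lambda\Omega\}$. This function is concave and Lipschitz, and it vanishes on $\partial\Omega$. Convexity gives $r\,\omega(x)\le d(x,\partial\Omega)$, and homogeneity gives $\dv(\omega x)=(n+1)\omega-1$ almost everywhere.

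Let $\phi=h\circ g-c$ with $\int_\Omega\phi\,\omega^2=0$. Since $\omega^2$ is log-concave, $\norm{\omega\phi}\le(D/\pi)\norm{\omega\nabla\phi}$. From $\int_\Omega\dv(\phi^2\omega x)=0$ and $\abs x\le D$, we get as before
\[
\norm\phi\le(n+1)\norm{\omega\phi}+2D\norm{\omega\nabla\phi}\le2nD\,\norm{\omega\nabla\phi}\;.
\]
By \eqref{eq:depth}, it follows that $\sd(h)\le2nL(D/r)\norm{\delta\nabla h}$. The argument of Section~\ref{sec:together} now gives $\sd(f)\le12\,n^{3/2}L(D/r)\norm q$, so \eqref{eq:gap} holds with $K=900\,n^3L^2(D/r)^2$. The claim follows from \eqref{eq:tv}.
\end{proof}

\end{document}
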